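# Sharp worst-case complexity of an active-set Newton-MR method with tight inner tolerances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the tolerance $\eta$ of the inner MINRES solver affects the active-set Newton-MR method with cubic regularization of Birgin, Grapiglia and Marcondes. The objective function is bounded below and has Lipschitz continuous gradient and Hessian, and arithmetic is exact. The method was designed to reach an $\epsilon$-approximate stationary point in $\mathcal O(n\epsilon^{-3/2})$ iterations, and it was implemented with $\eta=\epsilon$. For this tolerance, we prove that its worst-case complexity in any fixed dimension $n\ge3$ is $\Theta(\epsilon^{-12/5})$ iterations and $\Theta(\epsilon^{-12/5}|\log\epsilon|)$ function evaluations. Its worst case is therefore worse than that of steepest descent. For fixed small $\epsilon$, fixed $n\ge4$ and $\eta\to0$, the worst-case number of iterations is $\Theta(\eta^{-3/2})$. For fixed $\eta$, under a mild condition on the regularization parameters, we give an example with $\Omega(\epsilon^{-3/2}|\log\epsilon|)$ iterations, which disproves the iteration bound stated for the method. In fixed dimension, this last order is sharp for a variant that does not double the stepsize along approximate Newton directions.

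## 1 Introduction

A truncated Newton method must decide how accurately to solve its linear systems. The usual expectation is that more accuracy costs inner iterations and saves outer ones. We examine this expectation for Newton-MR methods, whose inner solver is MINRES [11]. Liu and Roosta [9, 10] showed that MINRES detects non-positive curvature through its residual, which can then serve as a search direction. Under additional assumptions, they obtained an unconstrained method with complexity $\mathcal O(\epsilon^{-3/2})$, the optimal dimension-free order [5]. Later work covers inexact Hessians [8], nonnegativity constraints [12] and asymptotic convergence [13]. Some of the known bounds deteriorate as the inner tolerance $\eta$ decreases. For instance, the bound in [8] is of order $\eta^{-2}\epsilon^{-2}$. We know of no earlier example showing that such a deterioration occurs.

Birgin, Grapiglia and Marcondes [2] built two Newton-MR methods for bound constraints on the active-set framework of [3, 4]. Algorithm P leaves faces by projected gradient steps and needs $\mathcal O(n\epsilon^{-2})$ iterations. Algorithm T leaves faces by cubic regularization, and [2, Theorem 2.15] states that it needs $\mathcal O(n\epsilon^{-3/2})$ iterations. The constant in that theorem is proportional to $\eta^{-3/2}$. The implementation sets $\eta=\epsilon$, and the tuned configuration uses this tolerance from the first iteration [2, Sections 3.1.2 and 3.2.2]. With this choice the stated bound becomes $\mathcal O(n\epsilon^{-3})$. In the experiments of [2], Algorithm P was the more robust and efficient of the two.

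We show that, for $\eta=\epsilon$, the correct exponent is $12/5$. Thus Algorithm P also has the better worst case. The lower bound is attained in three variables, by a run in which every direction passes the quality test of Algorithm T, so that cubic regularization is never called. The matching upper bound is amortized: a step that achieves little descent must increase the gradient norm, and reducing that norm again forces descent. We also find the sharp dependence on $\eta$ for fixed $\epsilon$, and show that [2, Theorem 2.15] fails by at least a logarithmic factor even for fixed $\eta$. The closest earlier lower bounds are those of Cartis, Gould and Toint [6, 7], who showed that Newton's method can be as slow as steepest descent. We follow their idea of prescribing the iterates first and interpolating a function afterwards.

Section 2 states the problem and the method. Section 3 contains the upper bounds and the examples. Section 4 summarizes the results and lists what remains open.

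## 2 Problem definition and method

The problem is to minimize $f:\mathbb R^n\to\mathbb R$ over a box $\Omega$, possibly $\Omega=\mathbb R^n$, under the assumptions of [2]:

> **A1.** The gradient of $f$ is Lipschitz continuous with constant $L_g>0$.
>
> **A2.** $f(x)\ge f_{\rm low}$ for all $x$.
>
> **A3.** The Hessian of $f$ is Lipschitz continuous with constant $L_H>0$.

Let $P_\Omega$ be the projection onto $\Omega$ and let $\nabla_\Omega f(x)=x-P_\Omega(x-\nabla f(x))$. A variable is *free* at $x$ if it lies strictly between its bounds. The vector $\nabla^I_\Omega f(x)$ keeps only the free components of $\nabla_\Omega f(x)$. The *face* of $x$ consists of the points of $\Omega$ with the same active bounds as $x$. Vectors in the free variables are extended by zeros when needed.

Given a symmetric matrix $H$ and $g\ne0$, let $\mathcal K_j=\operatorname{span}\{g,\dots,H^{j-1}g\}$, with $\mathcal K_0=\{0\}$. The MINRES iterate $s_j$ minimizes $\|Hs+g\|$ over $\mathcal K_j$, and its residual is $r_j=-g-Hs_j$. The procedure $\mathrm{MINRES}(H,g,\eta)$ of [10] returns $(s,r)=(s_j,r_j)$ for the first $j\ge0$ at which one of the following tests holds, checked in this order:

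- **NPC:** $r_j\neq0$ and $\langle Hr_j,r_j\rangle\le0$;
- **SOL:** $\|Hr_j\|\le\eta\|Hs_j\|$.

We now restate Algorithms 4–6 of [2] as a single method.

> **Algorithm T.**
>
> **Step 0.** Choose $x^0\in\Omega$, $\epsilon>0$, $0<\eta\le\eta_0\le1$, $\theta\in(0,1]$, $\rho\in(0,1/2)$, $a_1\ge1>a_2>0$, $M,\alpha,\gamma>0$ and an integer $m\ge0$. Set $M_0=M$ and $\sigma_0=0$. Iteration $k$ ends once $x^{k+1}$ and $\sigma_{k+1}$ are defined. The values $M_k$ and $\eta_k$ carry over unless they are updated.
>
> **Step 1.** Stop if $\|\nabla_\Omega f(x^k)\|\le\epsilon$.
>
> **Step 2.** If $\sigma_k=1$ or $\|\nabla^I_\Omega f(x^k)\|<\theta\|\nabla_\Omega f(x^k)\|$, perform a *cubic iteration*. For $M'=M_k,2M_k,\dots$, find a feasible step $s$ at which the model $\langle\nabla f(x^k),s\rangle+\frac12\langle\nabla^2f(x^k)s,s\rangle+M'\|s\|^3$ is nonpositive and has projected gradient of norm at most $\gamma\|s\|^2$, until $f(x^k)-f(x^k+s)\ge\alpha\|s\|^3$. Set $M_{k+1}=\max\{M'/2,M\}$, $x^{k+1}=x^k+s$ and $\sigma_{k+1}=0$.
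>
> **Step 3.** Let $g$ and $H$ be the gradient and Hessian in the free variables, and call $\mathrm{MINRES}(H,g,\eta_k)$.
> - In case SOL, set $d=s$. Set $\mathrm{Flag}=0$ if $\langle Hs,s\rangle\ge\eta_k\|s\|^2$ and $\langle Hr,r\rangle\ge\eta_k\|r\|^2$.
> - In case NPC, set $d=r$. Set $\mathrm{Flag}=0$ if $\|Hr\|>\eta_k\|Hs\|$.
>
> If the relevant test fails, set $\mathrm{Flag}=1$ and multiply $\eta_k$ by a fixed factor in $(0,1]$, without going below $\eta$. In that case, also shorten $d$ if necessary so that $\|d\|\le a_1\|g\|$, and then move it towards $-g$ just enough to have $\langle g,d\rangle\le-a_2\|g\|^2$.
>
> **Step 4.** Let $\lambda_{\max}=\sup\{\lambda:x^k+\lambda d\in\Omega\}$. If $x^k+d$ lies in the face of $x^k$, set $\lambda_0=1$. Otherwise, if $f\le f(x^k)$ at $P_\Omega(x^k+d)$ or, failing that, at $x^k+\lambda_{\max}d$, make a *boundary move*: take $x^{k+1}$ on the boundary of the face, with value no larger than at that point, and set $\sigma_{k+1}=2$. If both points fail, set $\lambda_0=\lambda_{\max}$.
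>
> **Step 5.** If the Armijo condition $f(x^k+\lambda d)\le f(x^k)+\rho\lambda\langle g,d\rangle$ fails at $\lambda=\lambda_0$, halve $\lambda$ until it holds, and set $x^{k+1}=x^k+\lambda d$ and $\sigma_{k+1}=\mathrm{Flag}$. Otherwise $\lambda_0=1$ necessarily, and the iteration continues.
>
> **Step 6.** If $\mathrm{Flag}=1$, take $x^{k+1}$ in the closure of the face with $f(x^{k+1})\le f(x^k+d)$. Set $\sigma_{k+1}=2$ if it lies on the boundary of the face, and $\sigma_{k+1}=1$ otherwise.
>
> **Step 7.** Starting from $\lambda=1$, double $\lambda$ as long as the doubled step is feasible and satisfies the Armijo condition. If $x^k+2\lambda d\notin\Omega$ and $f(x^k+\lambda_{\max}d)\le f(x^k)$, make a boundary move. Otherwise set $x^{k+1}=x^k+\lambda d$ and $\sigma_{k+1}=0$.

Boundary moves and Step 6 may use at most $m$ extra evaluations. Step 6.2 of [2, Algorithm 5] restricts $\lambda_{\max}$ to $(0,1]$, which appears to be a misprint. Our arguments apply under either reading. We write $T$ for the number of iterations performed before stopping.

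The following lemma collects the properties of MINRES that we use. Part (i) and the first inequality of part (ii) are due to Liu and Roosta [10, Lemmas 11–13].

**Lemma 2.1.** *Let $(s,r)=(s_j,r_j)$ be returned by MINRES.*

*(i) We have $\langle g,r\rangle=-\|r\|^2$ and $\|g\|^2=\|r\|^2+\|Hs\|^2$. If $j\ge1$, then $\langle g,Hr\rangle=0$.*

*(ii) In case SOL, $-\langle g,s\rangle\ge\langle Hs,s\rangle\ge\|Hs\|^2/\|H\|$.*

*Proof.* Part (i) follows from $r_j\perp H\mathcal K_j$. It remains to prove the last inequality. Since $r_i\in\mathcal K_{i+1}$ and $r_i\perp H\mathcal K_i$, the residuals are $H$-conjugate. The vectors $r_0,\dots,r_{j-1}$ have positive curvature, so they form a basis of $\mathcal K_j$. Also $\langle Hr_j,r_j\rangle\ge0$. Hence $H$ is positive semidefinite on $\operatorname{span}\{r_0,\dots,r_j\}$, which contains $s$ and $Hs=r_0-r_j$. The Cauchy–Schwarz inequality for this form gives $\|Hs\|^4\le\langle Hs,s\rangle\,\|H\|\,\|Hs\|^2$. ∎

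## 3 Complexity bounds

### 3.1 Upper bounds for tight tolerances

In this subsection, $X\lesssim Y$ means $X\le CY$, where $C$ depends only on $L_g$, $L_H$, $f(x^0)-f_{\rm low}$ and the parameters other than $\epsilon$, $\eta$ and $\eta_0$.

Call an iteration *regular* if it is not cubic and ends with $\sigma_{k+1}=0$. Such an iteration has $\mathrm{Flag}=0$ and $x^{k+1}=x^k+\lambda d$, where $\lambda$ satisfies the Armijo condition. By Steps 5 and 7, some feasible stepsize $\bar\lambda$ violates the Armijo condition and satisfies
$$\lambda<\bar\lambda\le2\lambda,\qquad\text{with }\lambda\ge1\text{ or }\bar\lambda\le1.\tag{1}$$
In particular, $x^{k+1}$ lies in the face of $x^k$.

We first count the other iterations.

**Lemma 3.1.** *Suppose that A1–A3 hold and $\epsilon\le1$. The number of non-regular iterations is $\lesssim n\epsilon^{-3/2}$.*

*Proof.* A cubic iteration uses $\lesssim1$ evaluations and satisfies $f(x^k)-f(x^{k+1})\gtrsim\|\nabla_\Omega f(x^{k+1})\|^{3/2}$; see [4, Lemmas 3.2 and 3.4] and [2, Lemma 2.14]. The method is monotone, so there are $\lesssim\epsilon^{-3/2}$ cubic iterations. An iteration with $\sigma_{k+1}=1$ is followed by a cubic iteration or by termination. An iteration with $\sigma_{k+1}=2$ fixes a variable, and only cubic iterations free variables. Hence a stretch without cubic iterations contains at most $n$ iterations with $\sigma_{k+1}=2$. ∎

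Let $G_k$ be the norm of the free components of $\nabla f(x^k)$, and define
$$\delta=(\eta^3\epsilon)^{3/5},\qquad V_k=\min\{\eta G_k,\ (2L_g+1)\delta^{2/3}\}.$$
For $\eta\le\epsilon\le1$, comparing exponents gives
$$\delta\le\epsilon^{12/5},\qquad\delta\le\eta\epsilon,\qquad\delta\le(\eta\epsilon^{1/2})^{3/2}\le(\eta^{1/2}\epsilon)^{3/2}.\tag{2}$$

The next lemma shows that a regular iteration either decreases $f$ or increases $V$ by an amount of order $\delta$, and that any decrease of $V$ is paid for by a decrease of $f$.

**Lemma 3.2.** *Suppose that A1 and A3 hold and $\eta\le\epsilon\le1$. At a regular iteration, $D=f(x^k)-f(x^{k+1})$ satisfies:*

*(a) $D\gtrsim(\eta\epsilon)^{3/2}$;*

*(b) $V_k-V_{k+1}\lesssim D$;*

*(c) $D\gtrsim\delta$ or $V_{k+1}-V_k\gtrsim\delta$.*

*Proof.* Write $G=G_k=\|g\|$ and $G^+=G_{k+1}$. Then $G\ge\|\nabla_\Omega^If(x^k)\|\ge\theta\epsilon\ge\theta\eta$. For (b) it suffices to show that $\eta(G-G^+)\lesssim D$. By (2), all three claims hold whenever
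$$D\gtrsim\eta G.\tag{3}$$

**Case 1: SOL.** Put $a=\langle Hs,s\rangle$ and $b=-\langle g,s\rangle$. Since $\mathrm{Flag}=0$,
$$\eta_k\|r\|^2\le\langle Hr,r\rangle\le\eta_k\|Hs\|\|r\|.$$
Thus $\|r\|\le\|Hs\|$, and Lemma 2.1 gives
$$\|r\|\le G/\sqrt2,\qquad b\ge a\ge\max\{\eta\|s\|^2,\ G^2/(2L_g)\},\qquad D\ge\rho\lambda b.\tag{4}$$
If $\lambda\ge1$, then $D\gtrsim G^2$ and (3) holds.

Otherwise $\bar\lambda\le1$, so $\bar\lambda^2a\le\bar\lambda b$. The failure of the Armijo condition at $\bar\lambda$ and A3 give $(\frac12-\rho)b<\frac{L_H}6\bar\lambda^2\|s\|^3$. By (1) and (4),
$$D\gtrsim(b/\|s\|)^{3/2}\gtrsim(\eta^{1/2}G)^{3/2}.\tag{5}$$
This proves (a) and (c). By A3, $G-G^+\le\lambda\|Hs\|+\frac{L_H}2\lambda^2\|s\|^2$. Therefore $\eta(G-G^+)\lesssim\lambda(G^2+\eta\|s\|^2)\lesssim\lambda b\lesssim D$, which proves (b).

**Case 2: NPC.** Put $R=\|r\|$, $\ell=\lambda R$ and $h=\|Hr\|/R$. We have $\langle g,r\rangle=-R^2$ and $\langle Hr,r\rangle\le0$. So the failure at $\bar\lambda$ gives $(1-\rho)R<\frac{L_H}6(2\ell)^2$, and hence
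$$\ell^2\gtrsim R,\qquad D\ge\rho\ell R\gtrsim R^{3/2}.\tag{6}$$
If $R\ge G/2$, then $D\gtrsim G^{3/2}$ and (3) holds.

Suppose that $R<G/2$. Then $j\ge1$ and $\|Hs\|\ge G/2$, so $\mathrm{Flag}=0$ implies
$$\eta G\le2hR\le2L_gR.\tag{7}$$
Together with (6), this proves (a). Since $g\perp Hr$, assumption A3 gives
$$G^+\ge\sqrt{G^2+\ell^2h^2}-\tfrac{L_H}2\ell^2\ge G+\tfrac13\min\{\ell h,\ \ell^2h^2/G\}-\tfrac{L_H}2\ell^2.\tag{8}$$

*Case 2.1: $h<3L_H\ell$.* Then $D\ge\rho\ell R\gtrsim hR$, and (7) gives (3).

*Case 2.2: $h\ge3L_H\ell$ and $h^2<3L_HG$.* By (7), $R\gtrsim\eta G^{1/2}$. So (6) and (2) give (c). Also by (7), $\eta h\le2h^2R/G\le6L_HR$. Hence (8) gives
$$\eta(G-G^+)\le\eta\ell h/6\le L_H\ell R\lesssim D,$$
which proves (b).

*Case 2.3: $h\ge3L_H\ell$ and $h^2\ge3L_HG$.* Now $\frac{L_H}2\ell^2\le\frac16\min\{\ell h,\ell^2h^2/G\}$. Using (8), and then (6) and (7), we obtain
$$\eta(G^+-G)\ge\frac\eta6\min\Big\{G,\frac{\ell^2h^2}G\Big\}\gtrsim\min\Big\{\eta G,\frac{\eta^3G}R\Big\}.\tag{9}$$
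In particular, (b) holds. If $R\ge\delta^{2/3}$, then (6) gives $D\gtrsim\delta$. If $R<\delta^{2/3}$, the right-hand side of (9) is $\gtrsim\delta$, because $\eta^3\epsilon=\delta^{5/3}$. In this case (7) also gives $V_k=\eta G<2L_g\delta^{2/3}$. Therefore
$$V_{k+1}-V_k\ge\min\{\eta(G^+-G),\ \delta^{2/3}\}\gtrsim\delta.\qquad∎$$

Summing these estimates gives the upper bounds.

**Theorem 3.3.** *Suppose that A1–A3 hold and $0<\eta\le\epsilon\le1/2$. Then Algorithm T satisfies*
$$T\lesssim(1+n\epsilon^{1/10})\,(\eta^3\epsilon)^{-3/5}\qquad\text{and}\qquad T\lesssim n\epsilon^{-3/2}+(\eta\epsilon)^{-3/2}.$$
*In particular, $T\lesssim\epsilon^{-12/5}+n\epsilon^{-23/10}$ when $\eta=\epsilon$.*

*Proof.* The second bound follows from Lemmas 3.1 and 3.2(a).

For the first, use Lemma 3.2(b) to fix a constant $\kappa>0$ with $\kappa(V_k-V_{k+1})\le D/2$ at every regular iteration. Put $\Phi_k=f(x^k)-\kappa V_k$. In both alternatives of Lemma 3.2(c), $\Phi_k-\Phi_{k+1}\gtrsim\delta$. At a non-regular iteration, $\Phi_{k+1}-\Phi_k\lesssim\delta^{2/3}\le\epsilon^{8/5}$. Finally, $\Phi_0-\Phi_T\lesssim1$. By Lemma 3.1, the number of regular iterations is therefore $\lesssim(1+n\epsilon^{-3/2}\epsilon^{8/5})/\delta$. Since $\delta\le\epsilon^{12/5}$, this quantity also dominates $n\epsilon^{-3/2}$. ∎

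**Remark 3.4.** In the setting of Theorem 3.3, each iteration uses $\lesssim|\log\eta|$ evaluations. If $\mathrm{Flag}=0$, then $-\langle g,d\rangle\ge\eta\|d\|^2$, so the Armijo condition holds for all $\lambda\le\eta/L_g$. Also $-\langle g,d\rangle\gtrsim(\eta\epsilon)^2$ by (4) and (7), so A2 limits acceptable stepsizes to $\lambda\lesssim(\eta\epsilon)^{-2}$. If $\mathrm{Flag}=1$, the Armijo condition holds for all $\lambda\le a_2/(L_ga_1^2)$.

### 3.2 Examples for tight tolerances

All our examples have $\Omega=\mathbb R^n$. Each construction involves finitely many points, so the constructed iterations are also valid on any sufficiently large box. In this subsection, $O(\cdot)$ and $o(\cdot)$ refer to $\epsilon\to0$, uniformly in $\eta\in(0,\epsilon]$, and constants depend only on $\rho$.

Fix a smooth, compactly supported $\varphi:\mathbb R\to\mathbb R$ with $\varphi(y)=y$ on $[-2,2]$. Fix also a smooth $\chi:\mathbb R^n\to[0,1]$ that equals $1$ near $0$ and vanishes outside the unit ball. A *patch* with centre $p$, radius $\varrho\le1$ and data $(a,v,E)$ is the function
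$$x\mapsto\chi\Big(\frac{x-p}\varrho\Big)\Big[a+\langle v,x-p\rangle+\tfrac12\langle E(x-p),x-p\rangle\Big].$$
It adds $a$, $v$ and $E$ to the value, gradient and Hessian at $p$. It has *size* $A$ if $|a|\le A\varrho^3$, $\|v\|\le A\varrho^2$ and $\|E\|\le A\varrho$.

Patches of bounded size preserve A1–A3 with uniform constants, as the next lemma shows.

**Lemma 3.5.** *Consider finitely many patches of size $A$ on disjoint balls. Their sum and its derivatives up to order three are bounded by $C_\chi A$, where $C_\chi$ depends only on $\chi$.*

*Proof.* In the variable $\xi=(x-p)/\varrho$, a patch equals $\varrho^3\chi(\xi)$ times a quadratic whose coefficients have norm at most $A$. Its derivative of order $i\le3$ in $x$ is therefore bounded by $C_\chi A\varrho^{3-i}$. At most one patch is active at any point. ∎

The following lemma makes MINRES return a prescribed short residual after a small change of the Hessian. We write $e_1$ for the first coordinate vector.

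**Lemma 3.6.** *Let $H_0$ be symmetric, $g,\Delta\in\mathbb R^n$, $t>0$ and $r=t\Delta$. Let $e$ be a unit vector orthogonal to $\Delta$ with $Z:=\langle g,e\rangle\ge\|g\|/2>0$. Suppose that*
$$\Delta_1=t,\qquad\langle g,\Delta\rangle=-t\|\Delta\|^2,\qquad\langle H_0\Delta,\Delta\rangle\le t^3,\qquad\operatorname{dist}(H_0r,\operatorname{span}\{e_1,e\})>\eta\|g\|.$$
*Put $c=g+r-H_0g+2tg_1e_1$. Then there is a symmetric $E$, with $\|E\|\le2t+4\|c\|/Z$ and $\langle E\Delta,\Delta\rangle=-2t^3$, such that $\mathrm{MINRES}(H_0+E,g,\eta)$ returns NPC with residual $r$ and $\mathrm{Flag}=0$.*

*Proof.* Take
$$E=-2t\,e_1e_1^T+\frac{ce^T+ec^T}Z-\frac{\langle c,g\rangle}{Z^2}ee^T,\qquad H=H_0+E.$$
The bound on $\|E\|$ and the value of $\langle E\Delta,\Delta\rangle$ follow directly. Also $Eg=c-2tg_1e_1$, so $Hg=g+r$.

Since $\langle g,r\rangle=-\|r\|^2$, we have $r\perp Hg$ and $\langle Hg,g\rangle=\|g+r\|^2\ge Z^2>0$. Thus MINRES does not stop at $j=0$, and it computes $s_1=-g$ and $r_1=r$. Now $\langle Hr,r\rangle\le-t^5<0$, so it returns NPC. Finally, $Er\in\operatorname{span}\{e_1,e\}$, whence $\|Hr\|>\eta\|g\|\ge\eta\|Hs_1\|$. ∎

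We come to the main example. The iterates spiral slowly outwards around the axis of an almost horizontal trough. When the distance to the axis has doubled, one backtracked Newton step halves it, and the process repeats.

**Theorem 3.7.** *There are $\epsilon_0,c_0,C_0>0$, depending only on $\rho$, with the following property. Whenever $0<\eta=\eta_0\le\epsilon\le\epsilon_0$, there are $f\in C^\infty(\mathbb R^3)$ and $x^0$ such that A1–A3 hold with $L_g,\ L_H,\ f(x^0)-f_{\rm low}\le C_0$, and Algorithm T performs at least $c_0(\eta\epsilon)^{-6/5}$ iterations and $c_0(\eta\epsilon)^{-6/5}|\log\eta|$ evaluations of $f$.*

*Proof.* Let $S=\epsilon^{2/3}$. Choose integer powers of two $t$ and $\ell$ with
$$7\eta\epsilon\le t^{5/2}<40\eta\epsilon,\qquad S/8<\ell\le S/4,$$
and put $\mu=t^2(1+t)$. Since $t=O(\epsilon^{4/5})$,
$$t=o(\ell),\qquad t^3+\ell^2t+\mu S=o(\epsilon^2).\tag{10}$$
Write $x=(y,z)\in\mathbb R\times\mathbb R^2$. The function $f$ will be a sum of patches and the base function
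$$F(y,z)=-\varphi(\mu y)+\tfrac12\|z\|^2.$$
All iterates and trial points that we consider will satisfy $0\le\mu y\le2$, where $F$ is quadratic.

For $z\ne0$, let $w$ be the rotation of $z/\|z\|$ by $\pi/2$, and put $\Delta(x)=(t,t^{3/2}w)$. Moving from $x$ to $x+\tau\Delta(x)$ increases $\|z\|^2$ by $\tau^2t^3$, and
$$F(x+\tau\Delta(x))-F(x)=-\mu t\tau+\tfrac12t^3\tau^2.\tag{11}$$

*The iterates.* A cycle starts at a point with $2\epsilon<\|z\|<3\epsilon$. The first one starts at $x^0=(0,5\epsilon/2,0)$. Each cycle has three parts:

1. Take *short steps* $x\mapsto x+\Delta(x)$ until reaching a point $\bar x$ with $\|z\|\ge5\epsilon$.
2. Take a *long step* to $p=(y_p,z_p)=\bar x+(\ell/t)\Delta(\bar x)$. By (10), $Z_p:=\|z_p\|$ satisfies $5\epsilon\le Z_p=(5+o(1))\epsilon$.
3. Take a *reset step* to $p+s/2$. The vector $s$, defined below, is as close to $(S,-z_p)$ as we wish. The new point has $\|z\|=(5/2+o(1))\epsilon$ and starts the next cycle.

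A cycle contains between $16\epsilon^2/t^3$ and $21\epsilon^2/t^3+1$ short steps. By (10), it increases $\mu y$ by at most $23\epsilon^2$. We construct $\lfloor\epsilon^{-2}/23\rfloor$ cycles.

*The patches.* At the starting point of each short or long step, apply Lemma 3.6 with $g=(-\mu,z)$, $H_0=\operatorname{diag}(0,1,1)$, $\Delta=\Delta(x)$ and $e=(0,z/\|z\|)$. Its hypotheses hold because
$$\langle g,\Delta\rangle=-\mu t=-t\|\Delta\|^2,\qquad\langle H_0\Delta,\Delta\rangle=t^3,\qquad H_0r=(0,t^{5/2}w),\qquad\|g\|<7\epsilon.$$
Here $c=(-t^3-2t\mu,\ t^{5/2}w)$ and $t^{3/2}=o(\epsilon)$, so $\|E\|=O(t)$. Place a *small patch* at this point, with radius $t/4$ and data $(0,0,E)$.

For $\tau=2,4,\dots,\ell/t$, place a patch at $\bar x+\tau\Delta(\bar x)$ with radius $\tau t/4$ and value $a=-\tau^2t^3/2$. All of these have $v=0$ and $E=0$, except the last, which is centred at $p$. For that one, put
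$$\beta=\frac5{8\rho}-1>\frac14,\qquad\omega=\frac{\beta Z_p^2}{S^2},$$
and choose $v$ and $E$ so that
$$\nabla f(p)=(-\omega S,z_p),\qquad\nabla^2f(p)=\operatorname{diag}(\omega,1,1)+\zeta(e\hat w^T+\hat we^T).$$
Here $e=(0,z_p/Z_p)$, $\hat w$ is a unit vector orthogonal to $e_1$ and $e$, and $\zeta>0$ is sufficiently small.

Since $\omega=O(\ell)$ and $\omega S+\mu=O(\ell^2)$, all patches have size $O(1)$. Their balls have disjoint projections on the $y$-axis. Lemma 3.5 therefore gives the constant $C_0$. At every constructed iterate, $\|\nabla f\|\ge\|z\|>\epsilon$. It remains to check that Algorithm T follows the construction.

*Short steps.* By Lemma 3.6, $d=t\Delta$ and $\mathrm{Flag}=0$. The line search tries the points $x+\tau\Delta$ for $\tau=t,2t,4t,\dots$. The Armijo condition reads
$$f(x+\tau\Delta)-f(x)\le-\rho\mu t\tau.$$
For $\tau\le1$, the right-hand side of (11) is at most $-\mu t\tau/2$. A trial point with $\tau\le1/2$ can only meet the patch at $x$, whose contribution is nonpositive because $\langle E\Delta,\Delta\rangle<0$. At $\tau=1$ we have $f=F$. Hence all trials with $\tau\le1$ are accepted.

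At $\tau=2$, the function $F$ violates the Armijo condition by
$$2t^3\big(1-(1-\rho)(1+t)\big)\ge\rho t^3.$$
If the next step is the long one, this trial point lies in no patch. Otherwise it lies within $2t^{3/2}$ of the centre of a small patch, which contributes $O(t^4)$. In both cases it is rejected. So the next iterate is $x+\Delta$, with $\sigma_{k+1}=0$.

*The long step.* The trials with $\tau\le1$ are accepted as before. For $\tau=2,4,\dots,\ell/t$, the patches give $f(\bar x+\tau\Delta)-f(\bar x)=-\mu t\tau$, so these trials are accepted too. The trial with $\tau=2\ell/t$ lies in no patch and is rejected by (11). The next iterate is $p$, with $\sigma_{k+1}=0$.

*The reset step.* Let $g=\nabla f(p)$ and $H=\nabla^2f(p)$. Then $\|g\|\le6\epsilon$. All eigenvalues of $H$ exceed $\eta$, because $\omega\ge6\epsilon^{2/3}$. So MINRES returns SOL, and $\mathrm{Flag}=0$.

First take $\zeta=0$. Then $s_1=-(1+o(1))g$, and the first component of $Hr_1$ is $(1+o(1))\omega^2S$. Since
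$$\omega^2S=\frac{\beta^2Z_p^4}{S^3}>39\epsilon^2\qquad\text{and}\qquad\eta\|Hs_1\|\le6\epsilon^2,$$
MINRES does not stop at $j=1$. At $j=2$ it finds $s_2=(S,-z_p)$ and $r_2=0$.

The vectors $Hg$ and $H^2g$ are linearly independent, so $s_1$ and $s_2$ depend continuously on $\zeta$. For small $\zeta>0$, MINRES thus returns $s=s_2$, arbitrarily close to $(S,-z_p)$. Moreover $r_2\neq0$, since $g$ now has nonzero components along three distinct eigenvalues. The only purpose of $\zeta$ is to avoid a zero residual in the definition of Flag in [2].

We have $-\rho\langle g,s\rangle=\frac58Z_p^2+o(\epsilon^2)$. The short steps of the next cycle advance $y$ by at least $16\epsilon^2/t^2\gg S$. Hence $p+s/2$ and $p+s$ can only meet small patches, whose values are $O(t^3)$. By (10),
$$f(p)-f(p+\lambda s)=(\lambda-\lambda^2/2)Z_p^2+o(\epsilon^2)\qquad\text{for }\lambda\in\{1/2,1\}.$$
Since $\frac12<\frac58$ and $\frac38>\frac5{16}$, the stepsize $1$ is rejected and $1/2$ is accepted. Again $\sigma_{k+1}=0$.

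*Counting.* The number of short steps is at least $\lfloor\epsilon^{-2}/23\rfloor\cdot16\epsilon^2/t^3$, which is of order $t^{-3}$, that is, $(\eta\epsilon)^{-6/5}$. Each of them evaluates $f$ at $\log_2(1/t)+2$ points. ∎

For very small $\eta$, a zigzag that needs no reset gives a larger bound.

**Theorem 3.8.** *There are $\epsilon_0,c_0,C_0>0$ with the following property. Whenever $\epsilon\le\epsilon_0$ and $0<\eta=\eta_0\le\epsilon^{3/2}/12$, there are $f\in C^\infty(\mathbb R^4)$ and $x^0$ such that A1–A3 hold with $L_g,\ L_H,\ f(x^0)-f_{\rm low}\le C_0$, and Algorithm T performs at least $c_0\eta^{-3/2}\epsilon^{-3/4}$ iterations.*

*Proof.* Choose a power of two $t$ with $3\eta\sqrt\epsilon\le t^2<12\eta\sqrt\epsilon$, so that $t\le\epsilon$. Put $\mu=(2+\epsilon)t^2$ and
$$F(x)=-\varphi(\mu x_1)+\tfrac12x_2^2+\tfrac12x_3^2-\tfrac\epsilon2\varphi(x_4)^2.$$
For $0\le k\le1/(\mu t)$, with $\varsigma=(-1)^k$, define
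$$x^k=\big(kt,\ 2\epsilon,\ \varsigma\sqrt\epsilon\,t/2,\ \varsigma t/2\big),\qquad\Delta^k=\big(t,\ 0,\ -\varsigma\sqrt\epsilon\,t,\ -\varsigma t\big).$$
Then $x^{k+1}=x^k+\Delta^k$. At $x^k$, the gradient and Hessian of $F$ are
$$g=(-\mu,\ 2\epsilon,\ \varsigma\sqrt\epsilon\,t/2,\ -\varsigma\epsilon t/2),\qquad H_0=\operatorname{diag}(0,1,1,-\epsilon).$$
They satisfy
$$2\epsilon\le\|g\|<3\epsilon,\qquad\langle g,\Delta^k\rangle=-\mu t=-t\|\Delta^k\|^2,\qquad\langle H_0\Delta^k,\Delta^k\rangle=0.$$
The third component of $tH_0\Delta^k$ has modulus $\sqrt\epsilon\,t^2>\eta\|g\|$. So Lemma 3.6 applies with $e=(0,1,0,0)$. Here $\|c\|=O(t^2+\epsilon t)=O(\epsilon t)$, so $\|E\|=O(t)$.

Add to $F$ patches of radius $t/4$, with data $(0,0,E)$ at $x^k$ and data $(2\mu t,0,0)$ at $x^k+2\Delta^k$. Centres of the first kind have $|x_4|=t/2$, and those of the second kind have $|x_4|=3t/2$. Centres of the same kind differ by at least $t$ in $x_1$. The balls are therefore disjoint, and Lemma 3.5 applies.

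The function $F$ is linear along $\Delta^k$. As in the previous proof, every trial $x^k+\tau\Delta^k$ with $\tau\le1$ is accepted. The trial $\tau=2$ is rejected, because $f(x^k+2\Delta^k)=f(x^k)$. Thus Algorithm T visits all the points $x^k$, whose number is of order $t^{-3}$. ∎

**Remark 3.9.** Both examples extend to higher dimensions by adding variables on which $f$ does not depend. Fix $n$, and consider the problems with $L_g,\ L_H,\ f(x^0)-f_{\rm low}\le C_0$.

- For $n\ge3$ and $\eta=\eta_0=\epsilon$, Theorems 3.3 and 3.7 and Remark 3.4 give a worst case of $\Theta(\epsilon^{-12/5})$ iterations and $\Theta(\epsilon^{-12/5}|\log\epsilon|)$ evaluations.
- For $n\ge4$, fixed $\epsilon\le\epsilon_0$ and $\eta=\eta_0\to0$, Theorems 3.3 and 3.8 give a worst case of $\Theta(\eta^{-3/2})$ iterations.

### 3.3 Example for a fixed tolerance

The preceding examples are compatible with [2, Theorem 2.15], whose constant depends on $\eta$. That theorem states that $T\le Cn\epsilon^{-3/2}$ for $\epsilon\le1$, where $C$ depends only on $L_g$, $L_H$, $f(x^0)-f_{\rm low}$ and the parameters other than $\epsilon$. Its proof relies on [2, Lemma 2.12], which applies [2, Lemma 2.7] to stepsizes larger than one, although that lemma requires a stepsize in $(0,1]$. A full Newton step may in fact decrease $f$ by only a multiple of $\|g\|^2$.

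The next theorem shows that the statement itself fails. It uses a two-cycle of the minimal residual iteration, analogous to the classical zigzag of steepest descent [1]. In this subsection, constants may depend on all parameters except $\epsilon$.

**Theorem 3.10.** *Fix the parameters of Algorithm T, with $\eta=\eta_0\in(0,1]$ and $\alpha\le M$. Let the cubic subproblems be solved by any deterministic rule that meets the conditions of Step 2. Let Step 6 double the stepsize, at most $m\ge0$ times, while $f$ does not increase, as in [2, Section 3.1.3]. Then there are $\epsilon_0,c_0,C_0>0$ such that, for every $\epsilon\le\epsilon_0$, there are $f\in C^\infty(\mathbb R^3)$ and $x^0$ for which A1–A3 hold with $L_g,\ L_H,\ f(x^0)-f_{\rm low}\le C_0$ and*
$$T\ge c_0\,\epsilon^{-3/2}|\log\epsilon|.$$

*Proof.* Fix a power of two $\nu\le\eta/4$ so small that
$$\kappa:=\frac{1+\nu^2}{1-\nu^2}<\min\Big\{2(1-\rho),\ \frac1{1-\rho}\Big\}.$$
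Put $G=2\epsilon$, $W=4\operatorname{diag}(1-\nu,1+\nu)$ and
$$F(y,z)=-\varphi(Gy)+\tfrac12\langle Wz,z\rangle.$$
We stay in the region $0\le Gy\le2$. There $F$ has gradient $g=(-G,q)$, with $q=Wz$, and Hessian $H=\operatorname{diag}(0,W)$. Call $q\ne0$ *balanced* if $(1-\nu)q_1^2=(1+\nu)q_2^2$. For balanced $q$,
$$\langle Wq,q\rangle=\tfrac14\|Wq\|^2=4(1-\nu^2)\|q\|^2,\qquad\langle W^{-1}q,q\rangle=\tfrac\kappa4\|q\|^2.\tag{12}$$

*Newton steps on $F$.* Let $q$ be balanced. By (12), $s_1=-g/4$ and $r_1=(G,-q^+)$, where $q^+=\nu(q_1,-q_2)$ is again balanced. Both $r_0$ and $r_1$ have positive curvature, and $\|Hr_1\|=4\nu\|Hs_1\|\le\eta\|Hs_1\|$. So MINRES returns SOL at $j=1$. The Rayleigh quotients of $s_1$ and $r_1$ are
$$\frac{4(1-\nu^2)\|q\|^2}{G^2+\|q\|^2}\qquad\text{and}\qquad\frac{4(1-\nu^2)\nu^2\|q\|^2}{G^2+\nu^2\|q\|^2}.$$

If $\|q\|\ge G/\nu$, both quotients exceed $1$, so $\mathrm{Flag}=0$. Moreover,
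$$1\le\frac{-\langle g,s_1\rangle}{\langle Hs_1,s_1\rangle}=\frac{1+G^2/\|q\|^2}{1-\nu^2}\le\kappa<\frac1{1-\rho}.$$
Hence the stepsize $1$ is accepted and $2$ is rejected. The iteration replaces $q$ by $q^+$ and increases $y$ by $G/4$.

If $\|q\|=G$, the second quotient is at most $4\nu^2<\eta$. Then $\mathrm{Flag}=1$ and $d=-\max\{1/4,a_2\}\,g$. Since $F(x-\lambda g)>F(x)$ for $\lambda\ge2$, all trial points lie within $O(\epsilon)$ of $x$. The next iterate has $\|z\|=O(\epsilon)$, and the next iteration is cubic.

*The cubic step on $F$.* With $M'=M$, the conditions of Step 2 give
$$M\|s\|^2\le\|g\|=O(\epsilon),\qquad G\le\|g+Hs\|\le(3M+\gamma)\|s\|^2.$$
The gradient of $F$ at the new point is $g+Hs$. So that point has $\|z\|=O(\epsilon)$, and $s=(s_y,s_z)$ has $\|s_z\|=O(\epsilon)$. Since the model is nonpositive, $Gs_y\ge M\|s\|^3-O(\epsilon^2)>0$. Consequently
$$c_1\sqrt\epsilon\le s_y=O(\sqrt\epsilon),\qquad c_1=(3M+\gamma)^{-1/2}.$$
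The decrease of $F$ is at least $M\|s\|^3\ge\alpha\|s\|^3$. The step is therefore accepted, and $M_{k+1}=M$.

*Restarting.* Let $N$ be the largest integer for which $B=\nu^{-2N}/4$ satisfies $BG\le c_1\sqrt\epsilon/4$. Then $B$ is a power of two of order $\epsilon^{-1/2}$, and $N$ is of order $|\log\epsilon|$. Fix $z^*$ such that $Wz^*$ is balanced with norm $G\nu^{-N}$. By (12), $\langle Wz^*,z^*\rangle=\kappa BG^2$, so $\|z^*\|$ is of order $\epsilon^{3/4}$.

A cycle starts at a point $p=(y,z)$ with $\|z\|=O(\epsilon)$. This is either $x^0=0$ or the endpoint of the preceding cubic step. Put $\Delta=(BG,\ z^*-z)$. Place at $p$ a patch of radius $BG/4$, with data $(0,v,E)$ chosen so that
$$\nabla f(p)=-\Delta/B,\qquad\nabla^2f(p)=\operatorname{diag}(-2/B,\ W).$$
Then $v_1=0$, $\|v\|=O(\epsilon)$ and $E=-(2/B)e_1e_1^T$. So the patch has size $O(1)$. Its value at $p$ is zero, so it does not affect the acceptance of the cubic step.

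We have $\langle\nabla^2f(p)\Delta,\Delta\rangle=(\kappa-2+o(1))BG^2<0$. Thus MINRES returns NPC at $j=0$, with $d=\Delta/B$ and $\mathrm{Flag}=0$. Uniformly for $0<\tau\le2$,
$$\langle\nabla f(p),\Delta\rangle=-(1+o(1))BG^2,\qquad F(p+\tau\Delta)-F(p)=-\tau BG^2\big(1-\tau\kappa/2+o(1)\big).$$
The patch adds at most $\tau|\langle v,\Delta\rangle|=\tau\,o(BG^2)$. Since $1-\kappa/2>\rho$, all trials with $\tau\le1$ are accepted. The next cycle starts with first coordinate at least $y+5BG$. So the trial $\tau=2$ lies in no patch, and it is rejected because $\kappa>1$.

The method therefore moves to $(y+BG,z^*)$. It then takes $N$ Newton steps with $\mathrm{Flag}=0$, one step with $\mathrm{Flag}=1$, and one cubic step. Before the endpoint of the cubic step, all iterates and trial points have first coordinate in $[y+BG,\ y+BG+O(N\epsilon)]$, where $f=F$. So the analysis above applies to them.

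Each cycle has $N+3$ iterations and increases $Gy$ by $O(\epsilon^{3/2})$. Hence a number of cycles of order $\epsilon^{-3/2}$ fits in the region $Gy\le1$. At every iterate of these cycles, $\|\nabla f\|\ge G>\epsilon$. The patches are disjoint, and Lemma 3.5 completes the proof. ∎

Let *Algorithm T′* be Algorithm T with one change: in case SOL, Step 7 sets $x^{k+1}=x^k+d$ and $\sigma_{k+1}=0$ without doubling. Newton directions are treated in this way in [8]. For this variant, the order in Theorem 3.10 is the right one.

**Theorem 3.11.** *Suppose that A1–A3 hold and that all parameters except $\epsilon$ are fixed. As $\epsilon\to0$, Algorithm T′ needs $\mathcal O(n\epsilon^{-3/2}|\log\epsilon|)$ iterations and evaluations. Theorem 3.10 also holds for Algorithm T′.*

*Proof.* The example of Theorem 3.10 never accepts a doubled SOL step in Step 7, so its iterates are unchanged.

Lemma 3.1 applies to Algorithm T′, and (4)–(7) were derived without using $\eta\le\epsilon$. Thus regular NPC steps and backtracked regular SOL steps decrease $f$ by at least a constant times $\epsilon^{3/2}$. Call a regular unit SOL step *weak* if it decreases $f$ by less than $\epsilon^{3/2}$. There are $\mathcal O(n\epsilon^{-3/2})$ iterations that are not weak. By the argument of Remark 3.4, each costs $\mathcal O(|\log\epsilon|)$ evaluations.

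At a weak step, (4) gives $G_k^2+\|s\|^2=\mathcal O(\epsilon^{3/2})$. Since $G_k\ge\theta\epsilon$, for small $\epsilon$ we obtain
$$G_{k+1}\le\|r\|+\tfrac{L_H}2\|s\|^2\le G_k/\sqrt2+\mathcal O(\epsilon^{3/2})\le0.8\,G_k.$$
So at most $\mathcal O(|\log\epsilon|)$ weak steps are consecutive. Each of them costs $\mathcal O(1)$ evaluations. ∎

## 4 Conclusion

A tight inner tolerance can make Newton-MR slower in outer iterations. It lets MINRES return a non-positive curvature direction that is almost orthogonal to the gradient, and the quality test of Algorithm T accepts such a direction. With $\eta=\eta_0=\epsilon$ and fixed $n\ge3$, the worst case is of order $\epsilon^{-12/5}$ iterations, against at most $\epsilon^{-2}$ for Algorithm P. This agrees with the ranking observed in [2]. Our results concern the algorithm as specified, in exact arithmetic, and we do not claim that this mechanism caused the behavior seen in those experiments.

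Two questions remain open. The first is the joint dependence on $\eta$ and $\epsilon$: our bounds for Algorithm T match when $\eta=\epsilon$ and when $\epsilon$ is fixed, but not in general. The second concerns the unmodified Algorithm T with fixed $\eta$. Theorem 3.10 disproves the iteration bound of [2], but not the evaluation bound $\mathcal O(n\epsilon^{-3/2}|\log\epsilon|)$ that was derived from it. We have proved that evaluation bound only for Algorithm T′.
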